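\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\Ha}{\mathcal H}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\re}{\mathrm{re}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\co}{\mathrm{co}}

\title{Robust asymptotic stability of dissipative Hamiltonian\\ differential-algebraic systems beyond index one}
\author{Claude}
\date{Autonomous unpublished manuscript}

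\begin{document}
\maketitle

\begin{abstract}
We determine which linear dissipative Hamiltonian systems $E\dot x=(J-R)x$ stay asymptotically stable under all small structure-preserving perturbations, including those that change the rank of $E$ and the index. We treat complex, real, and real reciprocal (time-reversal symmetric) systems and perturbations. In the reciprocal class, systems of index two with any number of constraints can be robust. For the real and the reciprocal class we give an exact formula for the stability radius $d$. We also prove that the energy decays at least at the rate $d^2/(15\|E\|\|R\|)$, which is optimal up to the constant. For reciprocal systems, $d>0$ is equivalent to uniform global exponential decay of the energy under all small nonlinear perturbations that keep the coupling linear and the storage and dissipation potentials convex and block separable. Here smallness is measured in the Lipschitz norm. The relative tolerance and the rate depend only on the ratio of $d$ to the norm of the coefficients.
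\end{abstract}

\noindent MSC classification: 93D09, 93D20, 34A09, 15A22

\section{Introduction}\label{sec:intro}

This paper is about the robustness of \emph{dissipative Hamiltonian differential-algebraic equations (dHDAEs)}
\begin{equation}\label{dh}
E\dot x=(J-R)x,\qquad E=E^\top\ge0,\quad J=-J^\top,\quad R=R^\top\ge 0,
\end{equation}
with $E,J,R\in\R^{n,n}$ and energy $\Ha=\frac12x^\top Ex$. We call $(E,J,R)$ a \emph{dH triple}. It is \emph{asymptotically stable} if $\lambda E-J+R$ is invertible whenever $\Re\lambda\ge0$. This means that the pencil is regular and its finite eigenvalues lie in the open left half plane. No condition is placed on the index.

Many physical models have two groups of variables, $x=(u,v)\in\R^{n_1}\times\R^{n_2}$, which behave oppositely under time reversal, such as voltages and currents. The coefficients then have the form
\begin{equation}\label{rec}
E=\begin{bmatrix}E_1&0\\0&E_2\end{bmatrix},\qquad
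J=\begin{bmatrix}0&-B^\top\\B&0\end{bmatrix},\qquad
R=\begin{bmatrix}R_1&0\\0&R_2\end{bmatrix},
\end{equation}
and the triple is called \emph{reciprocal}; see \cite{BraM64,Wil72}. The next three models are among those with which Benner, Mehrmann, Prajapati and Sharma \cite{BMPS26} motivate their study of stability radii.

\begin{example}\label{ex:flow}
A discretized incompressible Stokes flow has the form \eqref{rec} with velocity $u$, pressure $v$, $E_1>0$, $R_1>0$, $E_2=R_2=0$, and $B$ of full row rank. Its index is two. Artificial compressibility and pressure stabilization replace $E_2$ and $R_2$ by small semidefinite matrices. If only $R_1\ge0$ is assumed, the same equations describe a partially damped system with velocity constraints.
\end{example}

\begin{example}\label{ex:mna}
In modified nodal analysis, $u$ contains the node potentials and $v=(i_L,i_V)$ the currents through inductors and voltage sources. With incidence matrices $A_C,A_R,A_L,A_V$ and element matrices $C,G,L>0$, one has
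\[
E_1=A_CCA_C^\top,\quad R_1=A_RGA_R^\top,\quad E_2=\diag(L,0),\quad R_2=0,\quad B=[A_L\ \ A_V]^\top .
\]
\end{example}

\begin{example}\label{ex:poro}
In quasi-static poroelasticity, $u$ is the velocity and $v$ consists of displacement and pressure. Here $E_1=R_1=0$, $E_2=\diag(A,M)>0$, $R_2=\diag(0,K)$ and $B^\top=[A\ \ {-D^\top}]$, where $D$ is a discrete divergence. The index is two.
\end{example}

The established notion of robust asymptotic stability requires index at most one \cite{ByeN93,DuLM13,BMPS26}. It therefore excludes Examples~\ref{ex:flow} and~\ref{ex:poro}. We will see that the complex structured stability radius also vanishes for every circuit in Example~\ref{ex:mna} that has a voltage source. Yet some of these systems tolerate all small perturbations that respect \eqref{rec}, and others do not.

\begin{example}\label{ex:small}
In Example~\ref{ex:flow}, let $E_1=I_2$, $B=[1\ \ 0]$, and
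\[
R_1=\begin{bmatrix}0&0\\0&1\end{bmatrix}\qquad\text{or}\qquad R_1=\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\]
Both systems have index two, and both reduce to $u_1=0$, $\dot u_2=-u_2$. In the first, $E_2=\varepsilon>0$ creates the eigenvalues $\pm i/\sqrt\varepsilon$. By Theorem~\ref{thm:main} below, the second remains asymptotically stable under every small reciprocal perturbation, with a uniform decay rate.
\end{example}

Structured stability radii of ordinary dH systems were introduced in \cite{MehMS16}. Real perturbations of $R$ were treated in \cite{MehMS17}, and joint perturbations of $J$ and $R$ in \cite{BMPS25}. For dHDAEs, Mehl, Mehrmann and Wojtylak showed that the index is at most two \cite{MehMW18}. They also showed that the real distance to index two is governed by common null vectors of $E$ and $R$ \cite{MehMW21}. The closest work to ours is \cite{BMPS26}, which considers complex perturbations of systems of index at most one. It gives the distance to imaginary eigenvalues for fixed $E$, and lower bounds for it when $E$ varies.

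For higher index, the robustness theory surveyed in \cite{DuLM13} restricts the perturbations so that the structure at infinity is kept. Perturbations that change this structure have been studied for prescribed families of small parameters, such as parasitic circuit elements \cite{DesS70,Abe88} or artificial compressibility \cite{Tem77}.

We allow all small perturbations in the class, whatever their effect on rank and index. In the reciprocal case we also allow nonlinear storage and dissipation laws, that is, systems
\begin{equation}\label{nl}
\frac{d}{dt}\nabla\Phi(x)=\tilde Jx-\nabla\Psi(x),\qquad
\Phi(x)=\Phi_1(u)+\Phi_2(v),\quad \Psi(x)=\Psi_1(u)+\Psi_2(v).
\end{equation}
Here $\tilde J$ has the form in \eqref{rec} with a constant block $\tilde B$. The $\Phi_j$ and $\Psi_j$ are nonnegative convex $C^1$ functions that vanish at $0$. They need not be strictly convex, and no constant rank condition is imposed. The energy is $\Ha=x^\top\nabla\Phi(x)-\Phi(x)$, and the distance of \eqref{nl} from \eqref{dh} is
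\begin{equation}\label{nldist}
\delta=\big(\Lip(\nabla\Phi-E)^2+\|\tilde J-J\|^2+\Lip(\nabla\Psi-R)^2\big)^{1/2},
\end{equation}
where $\Lip$ denotes the global Lipschitz constant. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $(E,J,R)$ be a reciprocal dH triple. Put $\K_j=\ker E_j\cap\ker R_j$ and $\K=\K_1\times\K_2$. The following are equivalent.
\begin{itemize}
\item[a)] The triple is asymptotically stable, at least one of $\K_1,\K_2$ is trivial, and no nonzero $x\in\K$ satisfies $Jx\in E\ker R$.
\item[b)] The distance $d$ from $(E,J,R)$ to the reciprocal dH triples that are not asymptotically stable is positive.
\item[c)] There are $\delta_0,\alpha>0$ such that every solution of every system \eqref{nl} with $\delta\le\delta_0$ satisfies $\Ha(t)\le 2e^{-\alpha t}\Ha(0)$.
\end{itemize}
In this case one may take $\delta_0=cN(d/N)^7$ and $\alpha=c(d/N)^{42}$, where $N=\max\{\|E\|,\|J\|,\|R\|\}$ and $c>0$ is an absolute constant.
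\end{theorem}

Section~\ref{sec:prelim} collects definitions and mapping results. Section~\ref{sec:char} characterizes robustness under complex, real and reciprocal perturbations, and shows that reciprocity cannot be dropped from Theorem~\ref{thm:main}. Section~\ref{sec:radius} contains the formula for the radius and the sharp decay estimate for linear systems. Nonlinear perturbations are treated in Section~\ref{sec:nonlinear}. We return to the examples in Section~\ref{sec:examples} and conclude in Section~\ref{sec:conclusion}.

\section{Notation and preliminaries}\label{sec:prelim}

We write $|x|$ for the Euclidean norm of a vector, $\|A\|$ for the spectral norm of a matrix, and $A^\dagger$ for its Moore--Penrose inverse. We put $\smin(A)=\min_{|x|=1}|Ax|$ and write $[A;C]$ for $A$ stacked on top of $C$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. We fix $n_1,n_2\ge1$ for the reciprocal class and set
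\[
\Sigma=\diag(I_{n_1},-I_{n_2}),\qquad \Sigma_0=\diag(1,-1),\qquad \Omega_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
A dH triple is reciprocal if and only if it is fixed by the map
\begin{equation}\label{invol}
(E,J,R)\mapsto(\Sigma E\Sigma,-\Sigma J\Sigma,\Sigma R\Sigma).
\end{equation}

\subsection{Structured distances}

We consider the class $\re$ of all real dH triples, the class $\rec$ of reciprocal ones, and the class $\co$ of complex triples with $E,R\ge0$ and $J=-J^*$. As in \cite{BMPS26}, the size of a perturbation is $(\|\Delta_E\|^2+\|\Delta_J\|^2+\|\Delta_R\|^2)^{1/2}$. This agrees with \eqref{nldist} for quadratic $\Phi$ and $\Psi$.

\begin{definition}
Let $\mathbb S\in\{\co,\re,\rec\}$. The \emph{stability radius} $d_{\mathbb S}(E,J,R)$ of a triple in $\mathbb S$ is its distance to the set of triples in $\mathbb S$ that are not asymptotically stable.
\end{definition}

Thus singularity of the pencil and eigenvalues on the imaginary axis count as a loss of stability, while a change of index does not. Being a distance function, $d_{\mathbb S}$ is $1$-Lipschitz on $\mathbb S$.

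\subsection{Undamped modes}

A pair $(X,\Omega)\in\R^{n,2}\times\R^{2,2}$ is \emph{admissible} for $\re$ if $X$ has rank two, $\tr\Omega=0$ and $\det\Omega>0$. It is admissible for $\rec$ if, in addition, $\Omega$ has zero diagonal and $X$ has one column in $\R^{n_1}\times\{0\}$ and one in $\{0\}\times\R^{n_2}$. In both classes the substitution
\begin{equation}\label{orth}
(X,\Omega)\mapsto(XT,T^{-1}\Omega T),\qquad T=(X^\top X)^{-1/2},
\end{equation}
preserves admissibility and makes the columns of $X$ orthonormal.

For $X\in\R^{n,2}$ and $\omega\in\R$, put $L_\omega(X)=\omega EX\Omega_0-JX$. If $X=[\Re x\ \ \Im x]$, then the columns of $L_\omega(X)$ are the real and imaginary parts of $(i\omega E-J)x$. In the reciprocal case we split $X$ into its block diagonal and block off-diagonal parts $X_\pm=\frac12(X\pm\Sigma X\Sigma_0)$. Since $\Sigma J=-J\Sigma$ and $\Sigma_0\Omega_0=-\Omega_0\Sigma_0$, we have
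\begin{equation}\label{split}
L_\omega(X_+)=L_\omega(X)_-,\qquad
\tr X^\top AX=\tr X_+^\top AX_++\tr X_-^\top AX_-\quad\text{for }A\in\{E,R\}.
\end{equation}
Replacing $x$ by $ix$ interchanges the two traces on the right.

\begin{lemma}\label{lem:modes}
\begin{itemize}
\item[a)] A triple in $\co$ fails to be asymptotically stable if and only if $Rx=0$ and $Jx=i\omega Ex$ for some $\omega\in\R$ and some nonzero $x\in\C^n$.
\item[b)] A triple in $\mathbb S\in\{\re,\rec\}$ fails to be asymptotically stable if and only if $\smin([J;R])=0$, or $RX=0$ and $JX=EX\Omega$ for some admissible pair $(X,\Omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part a) is standard; cf.\ \cite{MehMW18}. If $(\lambda E-J+R)x=0$ and $\Re\lambda\ge0$, then $(\Re\lambda)x^*Ex+x^*Rx=0$. Hence $Rx=0$ and $(\Re\lambda)Ex=0$. The converse is clear.

The conditions in b) are sufficient, because the eigenvalues of $\Omega$ are purely imaginary. For necessity, take $x$ and $\omega$ from a). If $Jx=0$, then $\smin([J;R])=0$. Otherwise $\omega\ne0$, and $X=[\Re x\ \ \Im x]$ satisfies $L_\omega(X)=0$, $RX=0$ and $EX\ne0$. For $\rec$ we replace $X$ by $X_+$. By \eqref{split} this keeps all three properties, after replacing $x$ by $ix$ if necessary. Now $\omega X^\top EX\Omega_0=X^\top JX$ is skew-symmetric, so $X^\top EX$ is a positive multiple of $I_2$. Thus $X$ has rank two and $(X,\omega\Omega_0)$ is admissible.
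\end{proof}

\subsection{Mapping results}

The next lemma belongs to classical extension theory. The matrix constructed in b) is Krein's maximal extension \cite{Kre47}.

\begin{lemma}\label{lem:map}
Let $X,Y,Z\in\R^{n,k}$ with $X^\top X=I$.
\begin{itemize}
\item[a)] If $X^\top Z$ is skew-symmetric, then there is a real $\Delta=-\Delta^\top$ with $\Delta X=Z$ and $\|\Delta\|=\|Z\|$.
\item[b)] Let $E\ge0$ and $\delta>0$. There is a real $E'\ge0$ with $E'X=Y$ and $\|E'-E\|\le\delta$ if and only if
\begin{equation}\label{psd}
X^\top Y=Y^\top X,\qquad \|Y-EX\|\le\delta,\qquad Y^\top(E+\delta I)^{-1}Y\le X^\top Y .
\end{equation}
\item[c)] If $R\ge0$, then there is a real $R'\ge0$ with $R'X=0$ and $\|R'-R\|=\|RX\|$.
\end{itemize}
\end{lemma}

\begin{proof}
a) We may assume $X=[I;0]$ and $Z=[A;C]$ with $A=-A^\top$. By the norm-preserving dilation theorem \cite{DavKW82}, a $2\times2$ block matrix with prescribed first block row and column has a completion whose norm is the larger of their norms. Apply this to the column $[A;C]$ and the row $[A\ \ {-C^\top}]$, which both have norm $\|Z\|$. Then take the skew-symmetric part of the real part of the completion.

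b) Put $U=E+\delta I$. If $E'$ exists, then $0\le E'\le U$. Hence $E'U^{-1}E'\le E'$, and \eqref{psd} follows. Conversely, put $W=UX-Y$ and $G=X^\top W=G^\top$. The two inequalities in \eqref{psd} read
\[
W^\top W\le2\delta G,\qquad W^\top U^{-1}W\le G .
\]
So $G\ge0$ and $\ker G\subseteq\ker W$. The matrix $P=WG^\dagger W^\top$ satisfies $PX=W$, $0\le P\le2\delta I$ and $P\le U$. Take $E'=U-P$.

c) If $RX\ne0$, use b) with $Y=0$ and $\delta=\|RX\|$. Otherwise take $R'=R$.
\end{proof}

\section{Characterization of robust asymptotic stability}\label{sec:char}

We now determine when the three radii are positive.

\begin{theorem}\label{thm:char}
Let $\mathbb S\in\{\co,\re,\rec\}$, let $(E,J,R)\in\mathbb S$, and put $\K=\ker E\cap\ker R$. Then $d_{\mathbb S}(E,J,R)>0$ if and only if the following conditions hold:
\begin{itemize}
\item[(i)] the triple is asymptotically stable;
\item[(ii)] $\K=\{0\}$ if $\mathbb S=\co$; \ $\dim\K\le1$ if $\mathbb S=\re$; \ $\K_1=\{0\}$ or $\K_2=\{0\}$ if $\mathbb S=\rec$;
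\item[(iii)] no nonzero $x\in\K$ satisfies $Jx\in E\ker R$.
\end{itemize}
\end{theorem}

\begin{proof}
We first treat $\mathbb S\in\{\re,\rec\}$.

\emph{Necessity.} Condition (i) is clearly necessary. If (ii) fails, there is an $X$ with $X^\top X=I_2$ and $EX=RX=0$ such that $(X,\Omega_0)$ is admissible. Put
\[
J_\varepsilon=J+\varepsilon X\Omega_0X^\top,\qquad E_\varepsilon=E+\varepsilon(J_\varepsilon X)(J_\varepsilon X)^\top .
\]
For small $\varepsilon>0$ the triple $(E_\varepsilon,J_\varepsilon,R)$ lies in $\mathbb S$, and $S=X^\top J_\varepsilon^\top X$ is a nonzero skew-symmetric matrix. Since $J_\varepsilon X=E_\varepsilon X(\varepsilon S)^{-1}$, this triple is not asymptotically stable by Lemma~\ref{lem:modes}.

Next suppose that (i) holds and (iii) fails, say $Jx_1=Ex_2$ with $0\ne x_1\in\K$ and $Rx_2=0$. For $\rec$ these relations decouple, so we may assume that $x_1$ lies in one block and $x_2$ in the other. By (i), $Jx_1\neq0$. Hence $\beta:=x_2^\top Jx_1=x_2^\top Ex_2>0$. Put $E_\varepsilon=E+\varepsilon(Jx_2)(Jx_2)^\top$. Then $(E_\varepsilon,J,R)\in\mathbb S$ and
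\[
E_\varepsilon x_2=Jx_1,\qquad E_\varepsilon x_1=-\varepsilon\beta Jx_2 .
\]
With $\omega=(\varepsilon\beta)^{-1/2}$, the vector $x=x_2+i\omega x_1$ satisfies $Jx=i\omega E_\varepsilon x$ and $Rx=0$. In both cases, letting $\varepsilon\to0$ gives $d_{\mathbb S}=0$.

\emph{Sufficiency.} Assume (i)--(iii), and suppose that triples $(E^k,J^k,R^k)\in\mathbb S$ that are not asymptotically stable converge to $(E,J,R)$. By (i), $\smin([J^k;R^k])>0$ for large $k$. Lemma~\ref{lem:modes} and \eqref{orth} give admissible pairs with
\[
X_k^\top X_k=I_2,\qquad R^kX_k=0,\qquad J^kX_k=E^kX_k\Omega_k .
\]
We pass to subsequences freely. Then $X_k\to X$ with $X^\top X=I_2$ and $RX=0$. If $\Omega_k\to\Omega$, then $JX=EX\Omega$ and $\Omega$ has its eigenvalues on the imaginary axis. This contradicts (i).

So we may assume $\|\Omega_k\|\to\infty$. Take singular value decompositions
\[
\Omega_k=\sigma_ka_kb_k^\top+\sigma_k'a_k'(b_k')^\top,\qquad \sigma_k\to\infty,
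\]
whose singular vectors converge to orthonormal bases $a,a'$ and $b,b'$ of $\R^2$. Then
\[
J^kX_kb_k=\sigma_kE^kX_ka_k,\qquad J^kX_kb_k'=\sigma_k'E^kX_ka_k' .
\]
The first relation gives $Xa\in\K$. If $\sigma_k'\to\infty$, the second gives $Xa'\in\K$. Then $\ran X\subseteq\K$, contradicting (ii). If $\sigma_k'\to\sigma'<\infty$, then $\tr\Omega_k/\sigma_k=0$ yields $b^\top a=0$, and so $b'=\pm a$. The second relation now gives $JXa=\pm\sigma'EXa'\in E\ker R$, contradicting (iii).

Finally let $\mathbb S=\co$, where (ii) implies (iii). If $x\in\K$ is a unit vector, put $J_\varepsilon=J+i\varepsilon xx^*$ and $E_\varepsilon=E+\varepsilon(J_\varepsilon x)(J_\varepsilon x)^*$. For small $\varepsilon>0$ the number $s=x^*J_\varepsilon^*x$ is nonzero and purely imaginary, and $J_\varepsilon x=(\varepsilon s)^{-1}E_\varepsilon x$. Hence $d_\co=0$. Conversely, if $d_\co=0$, Lemma~\ref{lem:modes} gives converging triples and unit vectors $x_k\to x$ with $R^kx_k=0$ and $J^kx_k=i\omega_kE^kx_k$. If $(\omega_k)$ has a bounded subsequence, then (i) fails. Otherwise $x\in\K$.
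\end{proof}

\begin{remark}
A regular dH pencil has index two exactly when $Jx=Ey$ for some nonzero $x\in\K$ and some $y$. Indeed, $Ex=0$ and $(J-R)x=Ey$ force $Rx=0$. Condition (iii) permits such Jordan chains at infinity, provided that the second vector $y$ is always damped.

Index at most one is not sufficient either. The real triple $(0,\Omega_0,0)$ and the complex triple $(0,i,0)$ have index one and no finite eigenvalues, but they violate (ii). The second one also satisfies the principal submatrix condition of \cite{BMPS26}, although $E=\varepsilon$ produces the eigenvalue $i/\varepsilon$.
\end{remark}

\begin{corollary}\label{cor:dR}
For $\mathbb S\in\{\re,\rec\}$ we have $d_{\mathbb S}(E,J,R)\le\|R\|$.
\end{corollary}

\begin{proof}
It suffices to show that $(E,J,0)$ cannot satisfy (i)--(iii). The zeros of $\det(\lambda E-J)$ are symmetric under $\lambda\mapsto-\lambda$. Under (i) this determinant is therefore constant, so $\K=\ker E\ne\{0\}$. Under (ii) we have $J\K\subseteq\K^\perp=\ran E$, and thus (iii) fails.
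\end{proof}

Having settled when the radius is positive, we turn to its value and to what it says about solutions.

\section{The stability radius and the decay of the energy}\label{sec:radius}

Throughout this section, $\mathbb S\in\{\re,\rec\}$, $(E,J,R)\in\mathbb S$ and $d=d_{\mathbb S}(E,J,R)$.

\subsection{An exact formula}

\begin{theorem}\label{thm:formula}
We have
\begin{equation}\label{formula}
d^2=\min\Big\{\smin([J;R])^2,\ \inf\big(\delta^2+\|Y\Omega-JX\|^2+\|RX\|^2\big)\Big\}.
\end{equation}
The infimum is over all $\delta>0$, all admissible pairs $(X,\Omega)$ with $X^\top X=I_2$, and all $Y\in\R^{n,2}$ such that \eqref{psd} holds and $X^\top Y\Omega$ is skew-symmetric. For $\mathbb S=\rec$, the matrix $Y$ must have the same block pattern as $X$.

For rational $E,J,R$, the radius can be computed to absolute accuracy $2^{-\ell}$ in time polynomial in $\ell$ and the length of the input.
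\end{theorem}

\begin{proof}
Let $(E',J',R')\in\mathbb S$ not be asymptotically stable. If $[J';R']$ has a null vector, then the distance of this triple from $(E,J,R)$ is at least $\smin([J;R])$. Otherwise $R'X=0$ and $J'X=E'X\Omega$ for an admissible pair with $X^\top X=I_2$. Then $Y=E'X$ and any $\delta>\|E'-E\|$ are feasible. Moreover $\|Y\Omega-JX\|\le\|J'-J\|$ and $\|RX\|\le\|R'-R\|$. This proves ``$\ge$''.

Conversely, let $(\delta,X,\Omega,Y)$ be feasible. Lemma~\ref{lem:map} gives a real dH triple with
\[
E'X=Y,\qquad J'X=Y\Omega,\qquad R'X=0,
\]
whose squared distance from $(E,J,R)$ is at most the objective value. For $\rec$, its image under \eqref{invol} satisfies the same equations and has the same distance. We then take the average of the two triples, which is reciprocal. By Lemma~\ref{lem:modes} the result is not asymptotically stable. In the same way we can enforce $J'x=R'x=0$, where $x$ is a unit eigenvector for the smallest eigenvalue of $J^\top J+R^2$. For $\rec$ this matrix is block diagonal, so $x$ can be chosen in one block. This proves ``$\le$''.

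For the last statement we use \cite[Theorem~1.2 and Corollary~1.6]{GriP05}. It says that for a quadratic map $Q:\R^m\to\R^k$ and a polynomial $p$, both with integer coefficients, real solvability of $p(Q(z))=0$ is decidable in polynomial time if $k$ and $\deg p$ are bounded.

By bisection it suffices to decide whether $d<\gamma$ for rational $\gamma>0$. For the first term in \eqref{formula} this is a semidefiniteness test. For the second, substitute $Y=(E+\delta I)Z$ and introduce scalar upper bounds for the two squared norms in the objective. Every condition then becomes a scalar inequality, an equation, or the semidefiniteness of a $2\times2$ matrix. These conditions are polynomial of bounded degree in a bounded number of scalar variables and of quadratic forms in $(X,Z)$. Write $g\ge0$ as $g=s^2$ and $g>0$ as $gs^2=1$, with new scalar variables $s$. Summing the squares of all equations and clearing denominators gives the required form.
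\end{proof}

Taking $Y=EX$ and $\delta\to0$ after the substitution \eqref{orth} gives a bound that we will use twice. If $(X,\Omega)$ is admissible and $X^\top EX\Omega$ is skew-symmetric, then
\begin{equation}\label{upper}
d^2\le\frac{\|EX\Omega-JX\|^2+\|RX\|^2}{\smin(X)^2}.
\end{equation}
This also holds for $\Omega=0$, because
\begin{equation}\label{static}
d^2|x|^2\le|Jx|^2+|Rx|^2\qquad\text{for all }x\in\R^n.
\end{equation}

\subsection{A sharp decay estimate}

A positive radius keeps the eigenvalues off the imaginary axis. It is less obvious that it keeps them at a uniform distance, since a change of index lets new eigenvalues enter from infinity. The next result shows that it does.

\begin{theorem}\label{thm:decay}
If $d>0$ and $E\ne0$, then every solution of \eqref{dh} satisfies
\[
\Ha(t)\le e^{\pi}\exp\Big(-\frac{d^2\,t}{15\,\|E\|\,\|R\|}\Big)\Ha(0),\qquad t\ge0 .
\]
In particular, all systems in $\mathbb S$ within distance $\delta<d$ of $(E,J,R)$ satisfy this estimate with the common rate $(d-\delta)^2/\big(15(\|E\|+\delta)(\|R\|+\delta)\big)$.
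\end{theorem}

\begin{proof}
Let $\mathcal X\subseteq\C^n$ be the deflating subspace of the finite eigenvalues, which we may assume to be nontrivial. Solutions stay in $\mathcal X$ and satisfy $\dot x=Fx$, where $F:\mathcal X\to\mathcal X$ is determined by $EFx=(J-R)x$. Since $E$ is injective on $\mathcal X$, the form $y^*Ex$ is an inner product there, and $-F$ is accretive for it. Let $\eta$ be the minimum of $|(i\omega-F)x|_E$ over $\omega\in\R$ and $x\in\mathcal X$ with $|x|_E=1$. Wei's theorem for accretive operators \cite[Theorem~1.3]{Wei21} states that $\|e^{tF}\|_E\le e^{\pi/2-\eta t}$. With $r=\|R\|$ and $s=\|E\|\eta$, it therefore suffices to prove $d^2\le30rs$.

Let $x$ and $\omega$ attain $\eta$, and put $y=(i\omega-F)x$. Then $(i\omega E-J)x=Ey-Rx$, and hence $x^*Rx=\Re(x^*Ey)\le\eta$. Let $X=[\Re x\ \ \Im x]$ and $Y=[\Re y\ \ \Im y]$. For $\re$, choose the phase of $x$ so that $x^\top Ex$ is real, and put $Z=X$. For $\rec$, replace $x$ by $ix$ if necessary so that $\tr X_+^\top EX_+\ge\frac12$. Then rename $X_+,Y_-,X_-$ as $X,Y,Z$ and use \eqref{split}. In both cases $X=[x_1\ \ x_2]$ satisfies
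\begin{gather*}
L_\omega(X)=EY-RZ=:[f_1\ \ f_2],\qquad X^\top EX=\diag(e_1,e_2),\qquad \tfrac12\le e_1+e_2\le1,\\
\tr X^\top RX\le\eta,\qquad \tr Z^\top RZ\le\eta,\qquad \tr Y^\top EY\le\eta^2 .
\end{gather*}
It follows that
\[
\|E\|^{1/2}\|RX\|\le\sqrt{rs},\qquad \|E\|^{1/2}\|L_\omega(X)\|\le\sqrt{rs}+s .
\]
We have $f_1=-\omega Ex_2-Jx_1$ and $f_2=\omega Ex_1-Jx_2$. The Cauchy--Schwarz inequalities for $E$ and for $R$ give an approximate equipartition of the energy:
\begin{equation}\label{equi}
|\omega|\,|e_1-e_2|=|x_1^\top f_2+x_2^\top f_1|\le2\eta .
\end{equation}
After interchanging the columns and changing the sign of $\omega$ if necessary, we may assume $e_1\ge e_2$.

Case 1: $e_2\ge e_1/2$. Then $e_1\ge\frac14$ and $e_2\ge\frac16$, so $\smin(X)^2\ge1/(6\|E\|)$. Put
\[
\Omega=\omega\begin{bmatrix}0&e_2/e_1\\-1&0\end{bmatrix},
\]
so that $X^\top EX\Omega$ is skew-symmetric. By \eqref{equi}, the matrices $EX\Omega-JX$ and $L_\omega(X)$ differ in norm by at most $2\eta|Ex_1|/e_1\le4\eta\|E\|^{1/2}$. Now \eqref{upper} gives
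\[
d^2\le6rs+6(\sqrt{rs}+5s)^2 .
\]

Case 2: $e_2<e_1/2$. Then $e_1>\frac13$, and $|\omega|\le4\eta/e_1$ by \eqref{equi}. Hence $|\omega Ex_2|\le5\eta\|E\|^{1/2}$ and $|x_1|^2\ge1/(3\|E\|)$. Applying \eqref{static} to $x_1$ gives
\[
d^2\le3rs+3(\sqrt{rs}+6s)^2 .
\]

If $s\le r/25$, then $5s\le\sqrt{rs}$, and both bounds are at most $30rs$. If $s>r/25$, then Corollary~\ref{cor:dR} gives $d^2\le r^2<25rs$. The last assertion follows because $d_{\mathbb S}$ is $1$-Lipschitz.
\end{proof}

\begin{remark}
The rate involves neither $n$ nor $\|J\|$, and it is optimal up to the constant. Take $n_1=n_2=1$, $E=eI_2$, $R=\diag(r,0)$ and $B=b$, with $e>0$ and $0<b\le r/2$. Then \eqref{formula} gives $d=b$ in both classes. The eigenvalues solve $e^2\lambda^2+er\lambda+b^2=0$, so one of them lies in $[-2b^2/(er),0)$. The energy of the corresponding solution decays at a rate of at most $4d^2/(\|E\|\|R\|)$.
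\end{remark}

\section{Nonlinear perturbations}\label{sec:nonlinear}

In this section $(E,J,R)$ is a nonzero reciprocal triple, $d=d_\rec(E,J,R)$ and $N=\max\{\|E\|,\|J\|,\|R\|\}$.

A direct small-gain argument is not available, since the smallest singular value of $[R;\,i\omega E-J]$ need not stay away from zero as $\omega\to\infty$. In Example~\ref{ex:flow}, a rapidly oscillating pressure can be arbitrarily large while it carries bounded energy. A nonlinear law may then transfer this oscillation to low frequencies. We avoid the first difficulty by working with $(\dot u,v)$ in place of $(u,v)$, and we control the second by convexity.

\subsection{A margin given by singular values}

For $\theta\in[0,\pi/2]$ define
\[
\mathcal M(\theta)=\begin{bmatrix}R_1&0\\0&R_2\\ \frac1{\sqrt2}E_1&\frac1{\sqrt2}B^\top\\ \cos\theta\,B&\sin\theta\,E_2\end{bmatrix},\qquad
\nu_1=\min\Big\{\smin([B;R_1]),\ \min_\theta\smin(\mathcal M(\theta))\Big\}.
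\]
Let $\nu_2$ be the same quantity for the triple with the two groups of variables interchanged, and put $\nu=\max\{\nu_1,\nu_2\}$.

\begin{lemma}\label{lem:margin}
We have $N(d/N)^7\lesssim\nu\le d$.
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality to the last two block rows of $\mathcal M(\theta)$. It shows that a reciprocal perturbation of size $\delta$ changes $\mathcal M(\theta)$ by at most $\delta$ in norm. So $\nu_1$ is $1$-Lipschitz. If a triple is not asymptotically stable, take $x=(u,v)$ and $\omega$ from Lemma~\ref{lem:modes}\,a). Then $\mathcal M(\theta)[i\omega u;v]=0$ for $\tan\theta=\omega^2$. Either this null vector is nonzero, or $u\neq0$ is a null vector of $[B;R_1]$. Thus $\nu_1$ vanishes at such triples, and so does $\nu_2$. This proves $\nu\le d$.

For the lower bound assume $d>0$ and $N=1$, so that $d\le1$. For at least one $j\in\{1,2\}$ we have $\smin([E_j;R_j])\ge d/\sqrt2$. Otherwise Lemma~\ref{lem:map}\,c), applied to the four diagonal blocks, would give a triple at distance less than $d$ that violates condition (ii) of Theorem~\ref{thm:char}. Its radius would be zero, which is impossible. Say $j=1$.

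Let $|a|^2+|v|^2=1$ and $\varepsilon=|\mathcal M(\theta)[a;v]|$. Since $\smin([B;R_1])\ge d$ by \eqref{static}, it suffices to prove $d^7\lesssim\varepsilon$. The vectors $R_1a$, $R_2v$ and $g=E_1a+B^\top v$ have norm $\lesssim\varepsilon$. The choice of $j$ and \eqref{static} give
\[
d|a|\lesssim|v|+\varepsilon,\qquad d|v|\lesssim|a|+\varepsilon .
\]
So either $d\lesssim\varepsilon$ and we are done, or $d\lesssim\min\{|a|,|v|\}$. Assume the latter, and let $0<\tau\le\frac12$.

Case 1: $\sin\theta\le\tau$. Then $|Ba|\lesssim\tau+\varepsilon$, and \eqref{static} gives $d^2\lesssim\tau+\varepsilon$.

Case 2: $\cos\theta\le\tau$. Then $|E_2v|\lesssim\tau+\varepsilon$. Use Lemma~\ref{lem:map}\,c) to enforce $R_1'a=0$ and $R_2'v=E_2'v=0$, and put $B'=B-vg^\top/|v|^2$. This perturbation has size $\lesssim(\tau+\varepsilon)/d$. The new triple violates condition (iii) with $x=(0,v)$. So again $d^2\lesssim\tau+\varepsilon$.

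Case 3: $\sin\theta>\tau$ and $\cos\theta>\tau$. With $t=\tan\theta\ge\tau$ we have $|Ba+tE_2v|\le\varepsilon/\tau$. Hence
\[
\mu:=a^\top E_1a-t\,v^\top E_2v=a^\top g-v^\top(Ba+tE_2v)
\]
satisfies $|\mu|\lesssim\varepsilon/\tau$. Obtain $E'$ from $E$ by adding $|\mu|aa^\top/|a|^4$ to $E_1$ if $\mu<0$, and $\mu vv^\top/(t|v|^4)$ to $E_2$ otherwise. Put $X=\diag(a,v)$ and $\Omega=\left[\begin{smallmatrix}0&1\\-t&0\end{smallmatrix}\right]$. Then $X^\top E'X\Omega$ is skew-symmetric, and
\[
\|E'-E\|\lesssim\frac{\varepsilon}{\tau^2d^2},\qquad \|E'X\Omega-JX\|\lesssim\frac{\varepsilon}{\tau d},\qquad \|RX\|\le\varepsilon .
\]
Applying \eqref{upper} to $(E',J,R)$ and using the Lipschitz property of the radius, we get $d\lesssim\varepsilon/(\tau^2d^2)$.

Now let $\tau$ be a sufficiently small absolute multiple of $d^2$. Cases 1 and 2 give $d^2\lesssim\varepsilon$, and Case 3 gives $d^7\lesssim\varepsilon$.
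\end{proof}

\subsection{Uniform global decay}

A \emph{solution} of \eqref{nl} on $[0,T]$ is a function $x\in L^2(0,T;\R^n)$ such that $q=\nabla\Phi(x)$ has an absolutely continuous representative and \eqref{nl} holds almost everywhere. Its energy is $\Ha(t)=\Phi^*(q(t))$, where $\Phi^*$ is the convex conjugate. Since $q\in H^1$, $x\in L^2$ and $x\in\partial\Phi^*(q)$, the chain rule for convex functions \cite[Lemme~3.3]{Bre73} shows that $\Ha$ is absolutely continuous, with
\begin{equation}\label{balance}
\dot\Ha=x^\top\dot q=-x^\top\nabla\Psi(x)\le0 .
\end{equation}
If $\Phi$ is strongly convex, then \eqref{nl} is a Lipschitz differential equation for $q$ and has global solutions. For degenerate $\Phi$ we make no claim about existence. The following estimate holds for every solution that exists.

\begin{theorem}\label{thm:nonlinear}
There is an absolute constant $c>0$ with the following property. If the distance \eqref{nldist} satisfies $\delta<\nu$, then every solution of \eqref{nl} satisfies
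\[
\Ha(t)\le2\exp(-c\kappa^6t)\,\Ha(0),\qquad \kappa=\frac{\nu-\delta}{N+\delta}.
\]
\end{theorem}

\begin{proof}
By symmetry assume $\nu=\nu_1$. Dividing both systems by $N+\delta$, we may assume $N+\delta=1$. Then $\kappa=\nu-\delta\le1$, $\|\tilde B\|\le1$, and $\nabla\Phi$ and $\nabla\Psi$ are $1$-Lipschitz. A nonnegative convex function $\varphi$ with $\varphi(0)=0$ and a $1$-Lipschitz gradient satisfies
\begin{equation}\label{convex}
\begin{gathered}
|\nabla\varphi(y)-\nabla\varphi(z)|^2\le(y-z)^\top(\nabla\varphi(y)-\nabla\varphi(z)),\\
|\nabla\varphi(y)|^2\le2\varphi(y)\le2y^\top\nabla\varphi(y),\qquad |y|^2\le2\varphi^*(y);
\end{gathered}
\end{equation}
see \cite[Theorem~2.1.5]{Nes04}. Let $x$ be a solution on $[0,T]$. Write $q=(q_1,q_2)$, $r=(r_1,r_2)=\nabla\Psi(x)$ and $b=\Ha(0)^{1/2}$. Extend $x,q,r$ by zero to $\R$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R)$, and a hat denotes the unitary Fourier transform. By \eqref{balance} and \eqref{convex},
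\begin{equation}\label{apriori}
|q(t)|^2\le2b^2,\qquad \|r\|^2\le\langle x,r\rangle\le b^2 .
\end{equation}
We will show that $\int_0^T\Ha\,dt\lesssim b^2/\kappa^6$.

\emph{Step 1: filtering.} Let $h=\kappa/2$. Put $m(t)=h^{-1}e^{-t/h}$ for $t>0$ and $m(t)=0$ otherwise. For $f\in L^2(\R)$ define
\[
f^\flat=m*f\in H^1(\R),\qquad f^\sharp=\frac{d}{dt}f^\flat=\frac{f-f^\flat}{h}.
\]
The Fourier multipliers of these maps are $1/(1+i\omega h)$ and $i\omega/(1+i\omega h)$. Hence $\|f^\flat\|\le\|f\|$, $\|f^\sharp\|\le\|f\|/h$, and
\[
\|f^\sharp\|^2=\frac1{4h^3}\int_\R e^{-|s|/h}\,\|f(\cdot+s)-f\|^2\,ds .
\]
Consequently, for every Lipschitz map $\chi$ with $\chi(0)=0$,
\begin{equation}\label{lip}
\|(\chi\circ f)^\sharp\|\le\Lip(\chi)\,\|f^\sharp\| .
\end{equation}
This use of a positive convolution kernel follows the multiplier method of Zames and Falb \cite{ZamF68}. Set
\[
a=u^\sharp,\qquad w=v^\flat,\qquad p=q_2^\flat,\qquad e=\nabla\Phi_2(w)-p,\qquad \zeta^2=\|a\|^2+\|w\|^2 .
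\]
The extended function $q$ jumps at $0$ and $T$. Convolving its distributional derivative with $m$ gives
\begin{equation}\label{filtered}
q_1^\sharp+\tilde B^\top w=g_1,\qquad \dot p=\tilde Bu^\flat+g_2,\qquad (g_1,g_2)=g:=-r^\flat+q(0)m-q(T)m(\cdot-T).
\end{equation}
Since $\|m\|=(2h)^{-1/2}$, we have $\|g\|\lesssim b/h$ by \eqref{apriori}.

\emph{Step 2: the frequency estimate.} Define $\theta=\theta(\omega)$ by $\tan\theta=\omega^2$, so that $|\omega|\cos\theta\le1$. Take the Fourier transform of the second equation in \eqref{filtered} and multiply it by $i\omega\cos\theta$. This gives
\[
\cos\theta\,\tilde B\hat a+\sin\theta\,\hat p=-i\omega\cos\theta\,\hat g_2 .
\]
Consider the following function of $\omega$:
\[
P=\Big[\,\widehat{r_1^\sharp};\ \ \widehat{\nabla\Psi_2(w)};\ \ \tfrac1{\sqrt2}\big(\widehat{q_1^\sharp}+\tilde B^\top\hat w\big);\ \ \cos\theta\,\tilde B\hat a+\sin\theta\,\widehat{\nabla\Phi_2(w)}\,\Big].
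\]
By \eqref{convex} and Jensen's inequality,
\[
\|\nabla\Psi_2(w)\|^2\le2\int\Psi_2(w)\le2\int\Psi_2(v)\le2\langle v,r_2\rangle\le2b^2 .
\]
The other three components of $P$ have norms at most $b/h$, $\|g_1\|$ and $\|g_2\|+\|e\|$. Thus $\|P\|\le\|e\|+Cb/h$. Here and below, $C$ denotes absolute constants.

Let $\delta_E^2,\delta_J^2,\delta_R^2$ be the three summands in \eqref{nldist}. We compare $P$ with $\mathcal M(\theta)[\hat a;\hat w]$ row by row. For the terms involving $u$ we use \eqref{lip}, and for those involving $w$ we use the pointwise Lipschitz bounds. With the Cauchy--Schwarz inequality in the last two rows, this gives
\[
\big\|P-\mathcal M(\theta)[\hat a;\hat w]\big\|^2
\le\delta_R^2\zeta^2+\big(\delta_E^2\|a\|^2+\delta_J^2\|w\|^2\big)+\big(\delta_J^2\|a\|^2+\delta_E^2\|w\|^2\big)=\delta^2\zeta^2 .
\]
Since $\smin(\mathcal M(\theta))\ge\nu$ for every $\theta$, we obtain
\begin{equation}\label{step2}
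\kappa\zeta\le\|e\|+Cb/h .
\end{equation}

\emph{Step 3: the averaging error.} The function $m(t-\cdot)$ is a probability density, under which $v$ has mean $w(t)$ and $q_2$ has mean $p(t)$. By Jensen's inequality and the first inequality in \eqref{convex},
\begin{align*}
|e(t)|^2&\le\int m(t-s)\,\big(v(s)-w(t)\big)^\top\big(q_2(s)-\nabla\Phi_2(w(t))\big)\,ds\\
&=\big(m*(v^\top q_2)\big)(t)-w(t)^\top p(t).
\end{align*}
Integrate over $t$ and insert $v=w+h\dot w$ and $q_2=p+h\dot p$. Since $\langle\dot w,p\rangle+\langle w,\dot p\rangle=0$, we get from \eqref{filtered} that
\begin{equation}\label{gap}
\|e\|^2\le I:=\langle v,q_2\rangle-\langle w,p\rangle=h^2\langle\dot w,\dot p\rangle=-h^2\langle w,\tilde Ba\rangle+h^2\langle\dot w,g_2\rangle .
\end{equation}
The first term on the right is at most $h^2\zeta^2$. For the second, note first that $h^2|\langle\dot w,r_2^\flat\rangle|=h^2|\langle w,r_2^\sharp\rangle|\le b\zeta$. Next, for $t_0\in\{0,T\}$, integration by parts gives
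\[
h^2\int\dot w(t)\,m(t-t_0)\,dt=-h\,w(t_0)+h\int w(t)\,m(t-t_0)\,dt .
\]
We have $w(0)=0$. Also $w(t)=e^{-(t-T)/h}w(T)$ for $t\ge T$, so $|w(T)|\le(2/h)^{1/2}\zeta$. The last display therefore has norm at most $3\zeta$. Together with \eqref{apriori} this proves
\begin{equation}\label{step3}
\|e\|^2\le I\le h^2\zeta^2+Cb\zeta .
\end{equation}

\emph{Step 4: conclusion.} Since $h=\kappa/2$, the estimates \eqref{step2} and \eqref{step3} give $\frac12\kappa\zeta\le C\sqrt{b\zeta}+Cb/\kappa$. As $\zeta$ is finite, it follows that $\zeta\lesssim b/\kappa^2$. Hence
\[
I\lesssim\frac{b^2}{\kappa^2},\qquad \|p\|\le\|w\|+\|e\|\lesssim\frac b{\kappa^2},\qquad \langle v,q_2\rangle=I+\langle w,p\rangle\lesssim\frac{b^2}{\kappa^4}.
\]
It remains to bound $u=u^\flat+ha$. The Fourier transform of $\tilde Bu^\flat$ has norm at most $|\hat p|+|\hat g_2|$ for $|\omega|\le1$, by \eqref{filtered}, and at most $|\hat a|$ for $|\omega|\ge1$. Thus $\|\tilde Bu\|\lesssim b/\kappa^2$. Pointwise in time,
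\[
\nu|u|\le\big|[B;R_1]u\big|\le\delta|u|+|\tilde Bu|+|r_1|,
\]
so $\|u\|\lesssim b/\kappa^3$. Since $\Ha$ is nonincreasing and $\Ha\le x^\top q$, we conclude that
\[
T\,\Ha(T)\le\int_0^T\Ha\,dt\le\|u\|^2+\langle v,q_2\rangle\le C\kappa^{-6}\,\Ha(0).
\]
The system is autonomous, so the energy is at least halved on every interval of length $2C\kappa^{-6}$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The equivalence of a) and b) is Theorem~\ref{thm:char}. If b) holds, apply Theorem~\ref{thm:nonlinear} with $\delta\le\nu/2$. Then $\kappa\ge\nu/(4N)$, and Lemma~\ref{lem:margin} gives c) with the stated constants.

If b) fails, there are reciprocal triples $(E',J',R')$ arbitrarily close to $(E,J,R)$ with $R'x=0$ and $J'x=i\omega E'x$ for some $x\ne0$. If $E'x=0$, then $J'x=0$, and we replace $E'$ by $E'+\varepsilon I$ and $\omega$ by $0$. So we may assume $E'x\ne0$. Then the real or the imaginary part of $e^{i\omega t}x$ is a solution with constant positive energy, and c) fails.
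\end{proof}

\section{Examples}\label{sec:examples}

We now apply the results to the models of Section~\ref{sec:intro}.

\begin{example}
In Example~\ref{ex:flow} with $R_1\ge0$, we have $\K_1=\{0\}$ and $\K_2=\R^{n_2}$. Hence $d_\co=0$, and $d_\re=0$ as soon as there are two constraints. In contrast, $d_\rec>0$ holds if and only if
\[
\ker R_1\cap\ker B=\{0\}\qquad\text{and}\qquad \ker R_1\cap\ran(E_1^{-1}B^\top)=\{0\}.
\]
The first condition is (i). It says that the motions allowed by the constraints are damped. The second is (iii). It says that the motions produced by the constraint forces are damped as well. This condition distinguishes the two systems in Example~\ref{ex:small}.

For Stokes flow, where $R_1>0$, formula \eqref{formula} gives
\[
\min\{\lambda_{\min}(R_1),\smin(B^\top)\}\le d_\rec\le\smin(B^\top).
\]
Thus the radius is controlled by the viscosity and the discrete inf-sup constant.
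\end{example}

\begin{example}
Consider an asymptotically stable circuit as in Example~\ref{ex:mna} with at least one voltage source. Then $\K_2\ne\{0\}$, so $d_\co=0$. The reciprocal radius is positive if and only if $[A_C\ \ A_R]$ has full row rank and
\[
A_Vi_V+A_CCA_C^\top u=0,\quad A_R^\top u=0\qquad\Longrightarrow\qquad i_V=0 .
\]
The first condition says that capacitors and resistors connect all nodes. The second concerns loops of capacitors and voltage sources, which cause index two. They are harmless exactly when charge cannot be moved through the sources and around these loops without creating a voltage across some resistor.
\end{example}

\begin{example}
In Example~\ref{ex:poro}, condition (iii) fails whenever $Du=0$ for some $u\ne0$, because then $Bu=E_2[u;0]$ and $R_2[u;0]=0$. So even the reciprocal radius is zero if there is a nonzero discretely divergence-free velocity field. The model has no mechanism to damp the shear oscillations that a small inertia term can create.
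\end{example}

\section{Conclusions}\label{sec:conclusion}

Index at most one is neither necessary nor sufficient for a real dHDAE to stay asymptotically stable under real or reciprocal structure-preserving perturbations. The deciding properties are the size or block position of $\ker E\cap\ker R$ and the damping of the Jordan chains at infinity. For reciprocal systems, these conditions also characterize uniform global exponential decay of the energy under the nonlinear perturbations \eqref{nl}, with constants that do not depend on the dimension.

Our decay estimates concern the energy. They do not bound the Euclidean norm of $x$, in which a fast variable such as the pressure can peak. The polynomial-time algorithm in Theorem~\ref{thm:formula} is a complexity result, and in practice the lower bound $\nu$ is much cheaper to evaluate. We have not optimized the exponents in Section~\ref{sec:nonlinear}. The exact radius for nonlinear perturbations lies between $\nu$ and $d_\rec$, and its value remains open.

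\end{document}
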